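\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Global Newton-Based Extremum Seeking with Bounded Update Rates for Strongly Convex Maps with Arbitrary Hessian Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We design a multivariable Newton-based extremum seeking scheme that obeys prescribed bounds on its update rates and needs no condition on the Hessian coupling. The map is static and strongly convex, with bounded and Lipschitz Hessian. Above a frequency threshold that does not depend on the initial condition, every solution converges to one periodic solution near the minimizer, at an exponential rate chosen by the designer. For quadratic maps the threshold does not depend on the map either. The previous result for Newton-based bounded extremum seeking is local and assumes a quadratic map with weak coupling. We also bound the transient in terms of the travel time $D$ that would be needed if the minimizer were known. For large gain and frequency, one setting of the scheme settles on each quadratic map in a time arbitrarily close to $D$. A second setting settles on the whole class in time $O(D\ln(2n\kappa))$, where $n$ is the number of inputs and $\kappa$ is the condition number. For $2\le\kappa\le e^n$, no deterministic controller with the same rate bounds improves on this worst-case order.
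\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, Newton method, bounded update rates, global convergence, settling time.
\end{IEEEkeywords}

\section{Introduction}
Extremum seeking (ES) steers the input of an unknown map to an optimum using only measured output values. The speed of a gradient-based scheme is set by the unknown Hessian. Newton-based schemes \cite{moase,ghaffari} cancel this dependence by estimating the inverse Hessian. Semiglobal practical stability of such schemes is studied in \cite{labar,mcnamee}, and global practical stability of gradient-based schemes in \cite{abdelgalil}.

Actuators also limit how fast the input may change. Scheinker and Krsti\'c \cite{scheinker} met such a limit by placing the output in the phase of a sinusoid. For quadratic maps, saturated gradient estimates are analyzed in \cite{silva}, and normalized gradient and Newton directions in \cite{luo}.

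The closest work is that of Karimi, Mojiri, Ghadiri-Modarres and Mohammadpour \cite{karimi}, who combine the scheme of \cite{scheinker} with the Riccati filter of \cite{ghaffari}. Their main theorem asserts local exponential convergence for a quadratic map with a weakly coupled Hessian, and they leave stronger coupling open. A local result also leaves open how long the approach to the optimum takes. Under a rate bound this is a question about path length. For gradient flow on strongly convex functions, the bound given in \cite{gupta} is $O(\sqrt\kappa)$ times the initial Euclidean distance, where $\kappa$ is the condition number.

This paper makes three contributions. First, we find exactly when the averaged model of \cite{karimi} has a Hurwitz linearization. Diagonal dominance is not enough, and equal rates occur only for diagonal Hessians, so we redesign the update law. Second, for the new law we prove convergence from every initial input, at an assigned exponential rate and for arbitrary coupling (Theorem~\ref{thm:main}). This holds at sufficiently high frequency for every strongly convex map with bounded and Lipschitz Hessian. The rate bounds are fixed in advance and do not grow with the frequency. Third, for large gain and frequency, we compare the settling time with the minimum travel time. With one setting of the scheme, the ratio is arbitrarily close to one on quadratic maps. With the other, it is $O(\ln(2n\kappa))$ on the whole class (Theorem~\ref{thm:time}). This order is optimal among deterministic controllers when $2\le\kappa\le e^n$ (Theorem~\ref{thm:lower}).

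Section~\ref{sec:old} examines the existing method. Section~\ref{sec:new} gives the new scheme and its analysis. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} concludes.

\subsection{Notation and definitions}
\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm or the matrix norm it induces. $\|\cdot\|$ is the maximum norm and $\|\cdot\|_1$ is its dual.
\item $\sin(\Omega t)$ is the vector with entries $\sin(\omega_it)$.
\item $x_+=\max\{x,0\}$. For a symmetric matrix $X$, $[X]_+$ is obtained by replacing the negative eigenvalues with zero. This map is nonexpansive in the Frobenius norm.
\item Derivatives of locally Lipschitz scalar functions along solutions are upper right Dini derivatives.
\end{enumerate}
We treat minimization; for maximization, replace $J$ by $-J$. Given bounds $|\dot\theta_i|\le v_i$, we use $\theta_i/v_i$ as coordinates throughout. The constraint then reads
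\begin{equation}\label{eq:rate}
\|\dot\theta\|\le1,
\end{equation}
and the minimum travel time to the minimizer $\theta^*$ is
\[
D=\|\theta(0)-\theta^*\|.
\]

\section{Extremum Seeking with Bounded Update Rate}\label{sec:old}
\subsection{Introduction to the Existing Method \cite{karimi}}
Let $y=J(\theta)$, $\theta\in\R^n$, be quadratic with definite Hessian $H$. The scheme of \cite{karimi} is
\begin{equation}\label{eq:old}
\begin{aligned}
\dot\theta&=\diag(\sqrt{\alpha_i\omega_i})\sin(\Omega t+\Gamma\mu J),\\
\dot\Gamma&=\omega_r\Gamma-\omega_r\Gamma\hat H\Gamma,
\end{aligned}
\end{equation}
where $\alpha_i,\mu_i,\omega_r>0$, $\omega_i=\bar\omega_i\omega$, and $\hat H$ is obtained by demodulating $y$. We quote its main result for comparison only.

\begin{theorem}[as stated in {\cite[Th.~3]{karimi}}]
Suppose that $\sum_{j\ne i}|H_{ij}|\le\varepsilon_i|H_{ii}|$ with $0<\varepsilon_i<1$. For large $\omega$ and small $\alpha_i$, a periodic solution of \eqref{eq:old} within $O(1/\omega+\max_i\sqrt{\alpha_i/\omega_i})$ of $(\theta^*,H^{-1})$ attracts nearby solutions exponentially.
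\end{theorem}

\subsection{The Role of the Hessian Coupling}
At $\Gamma=H^{-1}$, the averaged error equation \cite[Eq.~(37a)]{karimi} is
\begin{equation}\label{eq:avg}
\dot{\tilde\theta}=-\Lambda H\tilde\theta,\qquad
\Lambda=\tfrac12\diag\big(\alpha_i(H^{-1}\mu)_i\big).
\end{equation}
It is unchanged when $H$ is replaced by $-H$.

\begin{theorem}\label{thm:old}
Let $H\succ0$. The matrix $-\Lambda H$ is Hurwitz if and only if every entry of $H^{-1}\mu$ is positive. In that case its eigenvalues are all equal only if $H$ is diagonal.
\end{theorem}
\begin{proof}
The matrix $\Lambda H$ is similar to the symmetric matrix $H^{1/2}\Lambda H^{1/2}$, which has the inertia of $\Lambda$. If all its eigenvalues equal $\rho>0$, then $\Lambda H=\rho I$, so $H=\rho\Lambda^{-1}$.
\end{proof}

For instance,
\[
H=\begin{bmatrix}10&4&4\\4&5&0\\4&0&5\end{bmatrix},\quad
\mu=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad
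H^{-1}\mu=\frac16\begin{bmatrix}-1\\2\\2\end{bmatrix}.
\]
The coupling inequality holds with $\varepsilon_i=4/5$, but \eqref{eq:avg} is unstable for all $\alpha_i>0$. The cause is that $\Gamma$ acts in \eqref{eq:avg} only as a diagonal gain, which cannot cancel a full Hessian.

\section{Multivariable Newton-Based Extremum Seeking with Bounded Update Rate}\label{sec:new}
We consider the following class of maps.

\begin{assumption}\label{as:J}
$J\in C^2(\R^n)$, and there are $0<m\le L$ and $M\ge0$ such that, for all $x,x'$,
\begin{gather*}
mI\preceq\nabla^2J(x)\preceq LI,\\
|\nabla^2J(x)-\nabla^2J(x')|\le M|x-x'|.
\end{gather*}
\end{assumption}

Write $\kappa=L/m$ and $H=\nabla^2J(\theta^*)$. Every quadratic map with $H\succ0$ satisfies the assumption with $M=0$.

\subsection{Proposed Approach}
The designer chooses a rate $k>0$, a dither share $\varepsilon\in(0,\frac12]$, a switch $\sigma\in\{0,1\}$ and an anchor $\theta_a\in\R^n$. Put $v=1-\varepsilon$. Let $\Omega=\omega\bar\Omega$, where the entries of $\bar\Omega$ are positive integers and the numbers $\bar\omega_i$, $2\bar\omega_i$, $|\bar\omega_i\pm\bar\omega_j|$ ($i<j$) are all distinct. One choice is $\bar\omega_i=4^i$. A constant $\eta\in(0,\frac12]$, depending only on $n$, $\varepsilon$ and $\bar\Omega$, is fixed in Lemma~\ref{lem:pe}. We always take $\omega\ge2k/\eta$.

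The scheme is
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\theta&=u+\varepsilon\sin(\Omega t),\\
\dot u&=\eta\omega(U-u),\qquad U=\mathcal U(z,\hat G,\Gamma),\label{eq:u}\\
\dot\Gamma&=\omega\Gamma-\omega\Gamma[\hat H]_+\Gamma.\label{eq:ric}
\end{align}
\end{subequations}
Here $\hat G$ and $\hat H$ are the estimates of Section~\ref{sec:est}, and \eqref{eq:ric} is the filter of \cite{ghaffari} with a projected input. The point $z$ is
\begin{equation}\label{eq:z}
z=\theta-\chi/\omega,\qquad \chi=w(\omega t)-u/\eta,
\end{equation}
where $w_i(\tau)=-(\varepsilon/\bar\omega_i)\cos(\bar\omega_i\tau)$. Differentiation gives the exact identity $\dot z=U$.

The velocity command is
\begin{equation}\label{eq:U}
\mathcal U(z,G,\Gamma)=(1-\lambda)\,a\,d+\lambda vS,
\end{equation}
where
\begin{gather*}
d=-k\Gamma G,\qquad a=\frac{v}{\max\{v,\|d\|\}},\\
\lambda=\sigma\min\{1,(\|d\|/v-1)_+\}.
\end{gather*}
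Thus $\mathcal U$ is the Newton velocity $d$ whenever $\|d\|\le v$. A larger Newton velocity is scaled down if $\sigma=0$. If $\sigma=1$, it is gradually replaced by the direction
\begin{equation}\label{eq:S}
S=-\tfrac16\big[(1-2c)\nabla\varphi(G)+2\xi\big],\quad c=\frac{G^T\xi}{\varphi(G)},
\end{equation}
where
\begin{gather*}
\varphi(G)=\frac45\sum_{i=1}^n\Big(G_i^2+\frac{|G|^2}{16n^2}\Big)^{1/2},\\
\xi=\frac{z-\theta_a}{\max\{\|z-\theta_a\|,r\}},\qquad r=\frac{520}{k}.
\end{gather*}
Since $\lambda=0$ near $G=0$, the direction $S$ is not needed there, and $\mathcal U$ is locally Lipschitz. The numerical constants are not optimized.

The direction $S$ is a smoothed sign descent with a pull toward the anchor, as in sign descent with weight decay \cite{xie}. Here the pull is made tangent to the level set, so it needs no prior bound on $D$.

The function $\varphi$ is a norm, smooth away from zero, and $\frac45\|G\|_1\le\varphi(G)\le\|G\|_1$. Hence $\|\nabla\varphi\|\le1$ and $G^T\nabla\varphi=\varphi$. It follows that
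\begin{equation}\label{eq:Sprop}
|c|\le\tfrac54,\quad \|S\|\le1,\quad G^TS=-\tfrac16\varphi(G),\quad\|\mathcal U\|\le v.
\end{equation}

\subsection{Hessian Estimation}\label{sec:est}
We fit a quadratic polynomial to the recent measurements by least squares. Model fitting is an established tool in ES \cite{ryan,nesic,demircioglu}. What we need is an error bound that holds on all of $\R^n$ while the input travels at nearly full speed. The rate bound supplies it, because the data from the last dither period lie within $O(1/\omega)$ of the current input.

Let $\psi(x)$ be the vector of monomials of degree at most two in $x\in\R^n$. We identify a coefficient vector $p$ with the triple $(p_0,p_1,p_2)$, with $p_2$ symmetric, given by
\[
p^T\psi(x)=p_0+p_1^Tx+\tfrac12x^Tp_2x.
\]
Define the matrix $A(x')$, linear in $x'$, by $\frac{\partial\psi}{\partial x}(x)x'=A(x')\psi(x)$. These matrices commute and satisfy $A(x')^3=0$ and $e^{A(x')}\psi(x)=\psi(x+x')$. The estimator is
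\begin{subequations}\label{eq:est}
\begin{align}
\dot R&=\omega\big[\psi(\chi)\psi(\chi)^T-R-A(U)R-RA(U)^T\big],\label{eq:R}\\
\dot b&=\omega\big[\psi(\chi)y-b-A(U)b\big],\\
p&=R^{-1}b,\qquad\hat G=\omega p_1,\qquad\hat H=\omega^2p_2.
\end{align}
\end{subequations}

By a \emph{solution} we mean a solution of \eqref{eq:sys}, \eqref{eq:est} with $\|u(0)\|\le v$ and with $\Gamma(0)$ and $R(0)$ symmetric positive definite. The values $\theta(0)$ and $b(0)$ are arbitrary.

The letter $C$ denotes positive constants that depend only on $n,m,L,k,\varepsilon,\bar\Omega$ and on the rate $\rho$ of Theorem~\ref{thm:main}. They do not depend on $M$, $\omega$, $\theta_a$ or the initial state. The letter $B$ denotes constants that may also depend on $J$ and the initial state, but not on $\omega$. In the proofs, a prime on a signal denotes the derivative in the time $\tau=\omega t$.

\begin{lemma}\label{lem:pe}
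There is $\eta\in(0,\frac12]$, depending only on $n,\varepsilon,\bar\Omega$, such that under Assumption~\ref{as:J} every solution exists for all $t\ge0$ and satisfies \eqref{eq:rate}. Moreover, $\|\theta-z\|\le1/(\eta\omega)$, $R(t)\succeq I/C$ for $t\ge2\pi/\omega$, and $\limsup_{t\to\infty}|R(t)|\le C$.
\end{lemma}
\begin{proof}
By \eqref{eq:u} and \eqref{eq:Sprop}, $\|u\|\le v$. This gives \eqref{eq:rate} and $\|\chi\|\le1/\eta$. Regard all signals as functions of $\tau$, and put
\[
\Phi_{\tau s}=e^{A(\omega z(s)-\omega z(\tau))},\qquad Y_{\tau s}=\omega\big(\theta(s)-z(\tau)\big).
\]
Then $\Phi_{\tau s}\psi(\chi(s))=\psi(Y_{\tau s})$. For $s\le\tau$ we also have $|\Phi_{\tau s}^{\pm1}|\le C(1+\tau-s)^2$ and $\|Y_{\tau s}\|\le1/\eta+\tau-s$. Variation of constants gives
\begin{align}
R(\tau)={}&e^{-\tau}\Phi_{\tau0}R(0)\Phi_{\tau0}^T\notag\\
&+\int_0^\tau e^{s-\tau}\psi(Y_{\tau s})\psi(Y_{\tau s})^Tds,\label{eq:Rint}\\
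b(\tau)={}&e^{-\tau}\Phi_{\tau0}b(0)+\int_0^\tau e^{s-\tau}\psi(Y_{\tau s})y(s)\,ds.\label{eq:bint}
\end{align}
The matrix $Q=\Gamma^{-1}$ satisfies
\begin{equation}\label{eq:Q}
Q'=[\hat H]_+-Q,
\end{equation}
so $Q(\tau)\succeq e^{-\tau}Q(0)$. Hence $b$, $R^{\pm1}$ and $\Gamma^{\pm1}$ are bounded on bounded intervals, and the solution is global. The upper bound on $R$ follows from \eqref{eq:Rint}.

For the lower bound, fix $\tau$ and a vector $\bar u$ with $\|\bar u\|\le1$. Let $X(s)=w(s)+(s-\tau)\bar u$. We claim that
\begin{equation}\label{eq:gram}
\int_{\tau-2\pi}^{\tau}\psi(X(s))\psi(X(s))^Tds\succ0.
\end{equation}
Suppose that a polynomial $P$ of degree at most two vanishes along $X$ on this interval. By analyticity, $P(X(s))=0$ for all real $s$. Replacing $s$ by $s+2\pi j$, $j\in\mathbb Z$, shows that the polynomial $x\mapsto P(w(s)+x\bar u)$ has infinitely many zeros. Hence $P(w(s))=0$ for all $s$. In this trigonometric polynomial, the frequency $\bar\omega_i+\bar\omega_j$ ($i\le j$) arises only from the monomial $x_ix_j$. So the quadratic part of $P$ vanishes, and then so do its linear and constant parts. This proves \eqref{eq:gram}.

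By compactness in $\bar u$ and periodicity in $\tau$, the matrices \eqref{eq:gram} are uniformly positive definite. Choose $\eta\in(0,\frac12]$ so that this remains true whenever $X$ is perturbed by at most $4\pi^2\eta$ in the maximum norm.

Along a solution, \eqref{eq:z} gives
\[
Y_{\tau s}+\frac{u(\tau)}{\eta}=w(s)-\int_s^\tau u.
\]
Since $\|u'\|\le2\eta$, the right side is such a perturbation of $X$ on $[\tau-2\pi,\tau]$, with $\bar u=u(\tau)$. The shift by $u(\tau)/\eta$ multiplies $\psi$ by a matrix that is independent of $s$, is bounded, and has a bounded inverse. Now \eqref{eq:Rint} gives $R(\tau)\succeq I/C$ for $\tau\ge2\pi$.
\end{proof}

From now on, write $g=\nabla J(z)$ and $H_z=\nabla^2J(z)$.

\begin{lemma}\label{lem:est}
Under Assumption~\ref{as:J}, every solution satisfies, for all $t\ge0$,
\begin{multline}\label{eq:err}
\omega|\hat G-g|+|\hat H-H_z|+|\Gamma^{-1}-H_z|\\
\le CM/\omega+B\omega^2e^{-\omega t/2}.
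\end{multline}
\end{lemma}
\begin{proof}
Fix $\tau$ and let $p^*=(J(z),g/\omega,H_z/\omega^2)$, evaluated at $z(\tau)$. By Taylor's theorem,
\[
|y(s)-\psi(Y_{\tau s})^Tp^*|\le\frac{M|Y_{\tau s}|^3}{6\omega^3}.
\]
The rate bound and $\omega\ge2k/\eta$ give $|p^*|\le B(1+\tau)^2$. By \eqref{eq:Rint} and \eqref{eq:bint},
\[
|b-Rp^*|\le B(1+\tau)^6e^{-\tau}+CM/\omega^3.
\]
We have $|R^{-1}|\le C$ for $\tau\ge2\pi$ and $|R^{-1}|\le B$ for $\tau\le2\pi$. Thus $|p-p^*|\le CM/\omega^3+Be^{-\tau/2}$, which bounds the first two terms of \eqref{eq:err}. Since $[H_z]_+=H_z$ and $|z'|\le\sqrt n/\omega$, equation \eqref{eq:Q} gives
\[
|Q-H_z|'\le-|Q-H_z|+C|\hat H-H_z|+\sqrt n\,M/\omega.
\]
Integrating this inequality bounds the third term.
\end{proof}

Let $F(z)=\mathcal U(z,g,H_z^{-1})$ be the command computed from the exact derivatives.

\begin{lemma}\label{lem:vel}
For each $\nu>0$ there is a constant $C_\nu$, depending on $\nu$ and on the same data as $C$, with the following property. If Assumption~\ref{as:J} holds and $\omega\ge\max\{2k/\eta,C_\nu M\}$, then every solution satisfies $\dot z=F(z)+\Delta(t)$ with
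\begin{equation}\label{eq:Delta}
|\Delta(t)|\le\min\Big\{\nu,\ \frac{CM+e^{-\omega(t-t_0)/2}}{\omega}\Big\}
\end{equation}
for $t\ge t_0$. Here, with $B$ also depending on $\nu$,
\begin{equation}\label{eq:t0}
t_0=\frac2\omega\ln(2+B\omega^3).
\end{equation}
\end{lemma}
\begin{proof}
We first show that $\mathcal U$ is $C$-Lipschitz in $(G,\Gamma)$, uniformly in $z$, on the set where $G\in\R^n$ and $I/(2L)\preceq\Gamma\preceq2I/m$. The set is convex, so it suffices to bound the local Lipschitz constants. On it, $|G|/C\le\|d\|\le C|G|$.

The direction $S$ enters only where $\|d\|\ge v$, and hence $|G|\ge1/C$. It is smooth and homogeneous of degree zero in $G$, and $\|\xi\|\le1$, so its derivative in $G$ is bounded there. Where $\|d\|\le3v$, the vector $G$ is bounded, so $d$, $a$ and $\lambda$ are bounded and $C$-Lipschitz. Where $\|d\|>2v$, the command is $vS$ or $vd/\|d\|$. The latter has local Lipschitz constant at most $C(1+|G|)/\|d\|\le C$. This proves the Lipschitz bound.

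If the right side of \eqref{eq:err} is at most $m/2$, then $\Gamma$ lies in the above set and $|\Gamma-H_z^{-1}|\le2m^{-2}|Q-H_z|$. In that case $|\Delta|$ is at most $C$ times the right side of \eqref{eq:err}. Taking $C_\nu$ and the constant in \eqref{eq:t0} large enough gives \eqref{eq:Delta}.
\end{proof}

For a fixed map and initial state, $t_0=O(\omega^{-1}\ln\omega)$ as $\omega\to\infty$.

\subsection{Stability Analysis}
The main result concerns the oscillatory closed loop itself. No averaged model is used.

\begin{theorem}\label{thm:main}
Fix $\rho\in(0,k)$. There is $C^*$, depending only on $n,m,L,k,\rho,\varepsilon,\bar\Omega$, such that the following holds for every map satisfying Assumption~\ref{as:J}, for $\sigma\in\{0,1\}$, for every $\theta_a$, and for every
\[
\omega\ge\omega^*=\max\{2k/\eta,\ C^*M\}.
\]
\begin{enumerate}
\item Every solution satisfies the rate bound \eqref{eq:rate}.
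\item There is a locally exponentially stable $2\pi/\omega$-periodic solution, and every solution converges to it with error $O(e^{-\rho t})$.
\item The periodic solution satisfies
\[
\Big|\theta-\theta^*-\frac{w(\omega t)}{\omega}\Big|\le\frac{CM}{\omega^2},\qquad
|\Gamma-H^{-1}|\le\frac{CM}{\omega}.
\]
\item If $J$ is quadratic, then $\omega^*=2k/\eta$ does not depend on $J$, and both errors in item 3 are $O(e^{-kt})$ along every solution.
\end{enumerate}
\end{theorem}

The constants in the $O(\cdot)$ terms depend on the solution. The transient is quantified in Theorem~\ref{thm:time}.

\begin{proof}
Item 1 is part of Lemma~\ref{lem:pe}. Below, ``$M/\omega$ small'' means that $C^*$ is chosen large enough.

\emph{Step 1: every solution enters the Newton region.} Apply Lemma~\ref{lem:vel} with $\nu\le1/(30\kappa)$. Put
\[
\gamma=mv/k,\qquad\mathcal N=\{z:|g|\le\gamma\}.
\]
In $F$ we have $\|d\|\le k|g|/m$. If $|g|\ge\gamma$, then $a\ge mv/(k|g|)$, so $a\,g^Td\le-v|g|/\kappa$. Also $v\,g^TS\le-|g|/15$ by \eqref{eq:Sprop}. Hence $g^TF\le-|g|/(15\kappa)$, and
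\[
\frac{d}{dt}J(z)\le-\frac{\gamma}{30\kappa}\qquad(t\ge t_0,\ z\notin\mathcal N).
\]
So $z$ lies in $\mathcal N$ at some time $t\ge t_0$. In $\mathcal N$ we have $F=-kH_z^{-1}g$, and therefore
\begin{equation}\label{eq:g}
\dot g=-kg+H_z\Delta.
\end{equation}
Since $L\nu<k\gamma$, the solution then stays in $\mathcal N$, and
\begin{equation}\label{eq:lim}
\limsup|g|\le(L/k)\limsup|\Delta|\le CM/\omega.
\end{equation}

\emph{Step 2: a sharper ultimate bound.} For $M/\omega$ small, \eqref{eq:err} and \eqref{eq:lim} show that eventually $\|k\Gamma\hat G\|<v$. Then $U=-k\Gamma\hat G$ and
\[
\Delta=-k(\Gamma-H_z^{-1})g-k\Gamma(\hat G-g).
\]
Using \eqref{eq:err} and the first inequality of \eqref{eq:lim} again,
\[
\limsup|g|\le\frac{CM}{\omega}\limsup|g|+\frac{CM}{\omega^2}.
\]
So for $M/\omega$ small, the upper limits of $|g|$, $|z-\theta^*|$, $|U|$ and $|u|$ are at most $CM/\omega^2$.

\emph{Step 3: error coordinates.} Write $J=J_2+J_3$, where $J_2$ is the Taylor polynomial of degree two at $\theta^*$. Let $q$ be the coefficient vector of $x\mapsto J_2(z+x/\omega)$. Then $q'=A(U)^Tq$ and $q^T\psi(\chi)=J_2(\theta)$. Define
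\begin{gather*}
Z=\omega(z-\theta^*),\qquad\beta=\omega^2(b-Rq),\\
\tilde p=R^{-1}\beta,\qquad f(x)=\omega^2J_3(\theta^*+x/\omega).
\end{gather*}
We have $|f(x)|\le M|x|^3/(6\omega)$ and $|\nabla f(x)|\le M|x|^2/(2\omega)$. From \eqref{eq:est},
\begin{gather}
\beta'=-\beta-A(U)\beta+\psi(\chi)f(Z+\chi),\label{eq:beta}\\
\hat G=(HZ+\tilde p_1)/\omega,\qquad\hat H=H+\tilde p_2.\notag
\end{gather}
For $M/\omega$ small, eventually $|A(U)|\le\frac12$ and $|Z|\le1$. Step 2, \eqref{eq:err} and \eqref{eq:beta} then give
\begin{equation}\label{eq:ult}
\limsup\big(|Z|+|u|+|\beta|+|Q-H|\big)\le CM/\omega.
\end{equation}
The passage from the original state to $(Z,u,R,\beta,Q)$ is a diffeomorphism that is $2\pi$-periodic in $\tau$.

\emph{Step 4: contraction.} By Lemma~\ref{lem:pe} there is a constant $C_0$ such that eventually $2I/C_0\preceq R\preceq C_0I/2$. For $\zeta\in(0,\frac12]$, let $\mathcal K$ be the open convex set defined by
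\[
|Z|,\ |u|,\ |\beta|,\ |Q-H|<\zeta,\qquad I/C_0\prec R\prec C_0I.
\]
Assume $M/\omega\le\zeta$, and put $h=k/\omega\le\eta/2$. If $\zeta\le1/C$, then neither the saturation nor the projection is active in $\mathcal K$, and
\begin{align*}
Z'&=U=-hZ-h\big[(Q^{-1}H-I)Z+Q^{-1}\tilde p_1\big],\\
Q'&=H-Q+\tilde p_2.
\end{align*}
In particular $|U|\le C\zeta$. The bracket and $\tilde p_2$ have derivatives at most $C$ in $\beta$ and at most $C\zeta$ in the other variables.

Take two solutions that lie in $\mathcal K$ on $[\tau_1,\tau_2]$. Let $\delta_Z,\delta_u,\delta_R,\delta_\beta,\delta_Q$ be the norms of the differences of their components, and let $\Sigma$ be the sum of these norms. The last display, together with \eqref{eq:u}, \eqref{eq:R} and \eqref{eq:beta}, gives
\begin{align*}
\delta_\beta'&\le-\delta_\beta+C\zeta\Sigma,\\
\delta_Z'&\le-h\delta_Z+Ch(\delta_\beta+\zeta\Sigma),\\
\delta_u'&\le-\eta\delta_u+C(\delta_\beta+\delta_Z+\zeta\Sigma),\\
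\delta_R'&\le-\delta_R+C(\delta_\beta+\delta_Z+\delta_u+\zeta\Sigma),\\
\delta_Q'&\le-\delta_Q+C(\delta_\beta+\zeta\Sigma).
\end{align*}
For a nonnegative function $x$, let $\bar x$ be the supremum of $e^{\rho(\tau-\tau_1)/\omega}x(\tau)$ on $[\tau_1,\tau_2]$. If $x'\le-\alpha x+x_1$ with $\alpha>\rho/\omega$, then
\[
\bar x\le x(\tau_1)+\frac{\bar x_1}{\alpha-\rho/\omega}.
\]
We have $h/(h-\rho/\omega)=k/(k-\rho)$, $\eta-\rho/\omega\ge\eta/2$ and $1-\rho/\omega\ge\frac12$. None of these bounds involves $\omega$. Treating the five inequalities in the order listed, we obtain $\bar\Sigma\le C\Sigma(\tau_1)+C\zeta\bar\Sigma$. Fix $\zeta$ so that also $C\zeta\le\frac12$. Then
\begin{equation}\label{eq:contr}
\Sigma(\tau)\le C\Sigma(\tau_1)e^{-\rho(\tau-\tau_1)/\omega},\qquad\tau_1\le\tau\le\tau_2.
\end{equation}

\emph{Step 5: the periodic solution.} For $M/\omega$ small, \eqref{eq:ult} shows that every solution eventually stays in a compact subset of $\mathcal K$. Apply \eqref{eq:contr} to a solution and its shift by $2\pi$. The states at the times $\tau=2\pi j$ form a Cauchy sequence. Its limit is a fixed point of the period map, and the resulting periodic solution lies in a compact subset of $\mathcal K$.

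By \eqref{eq:contr}, every solution converges to this one at rate $\rho$. The same estimate shows that solutions starting close to it cannot leave $\mathcal K$, so it is locally exponentially stable. This proves item 2. Item 3 follows from \eqref{eq:ult} and
\begin{equation}\label{eq:theta}
\theta-\theta^*-w(\omega t)/\omega=(Z-u/\eta)/\omega.
\end{equation}

Finally, let $M=0$. Then $\Delta$ and $\Gamma-H^{-1}$ are $O(e^{-\omega t/2})$, and $\omega/2\ge2k$. By \eqref{eq:g}, $g$ is $O(e^{-kt})$, and hence so are $Z$ and $U$. Since $\eta\omega\ge2k$, so is $u$. Item 4 now follows from \eqref{eq:theta}.
\end{proof}

\begin{remark}
Suppose only that $J$ has a Lipschitz Hessian near a local minimizer with $H\succ0$. Multiplying $J_3$ by a cutoff supported in a small ball gives a map that satisfies Assumption~\ref{as:J} and equals $J$ near $\theta^*$. So for large $\omega$ the periodic solution still exists and is locally exponentially stable at rate $\rho$, with no condition on the coupling.
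\end{remark}

\subsection{Settling-Time Analysis}
We next bound the time at which the exponential phase begins.

\begin{theorem}\label{thm:time}
The constant $C^*$ in Theorem~\ref{thm:main} can be chosen so that the following also holds. Let Assumption~\ref{as:J} hold, let $\omega\ge\omega^*$ and let $\theta_a=\theta(0)$. Then, with $t_0$ of the form \eqref{eq:t0},
\begin{equation}\label{eq:settle}
\|\theta(t)-\theta^*\|\le\frac{e^{-k(t-T)}}{k}+\frac{C(1+M)}{\omega},\qquad t\ge T,
\end{equation}
in each of the following two cases.
\begin{enumerate}
\item $\sigma=0$, $J$ is quadratic, and
\[
T=\frac{D}{1-\varepsilon}+2t_0.
\]
Here the constant in \eqref{eq:settle} does not depend on $J$.
\item $\sigma=1$ and
\[
T=t_0+31\Big(6D+\frac{520}{k}+t_0\Big)\big(2+\ln(n\kappa)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Case 1.} Here $F(z)=-ak(z-\theta^*)$. For $t\ge t_0$, the distance $s=\|z-\theta^*\|$ satisfies
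\[
\dot s\le-\min\{ks,v\}+|\Delta|,\qquad s(t_0)\le D+vt_0+\frac1{\eta\omega}.
\]
Let $s_0$ solve $\dot s_0=-\min\{ks_0,v\}$ with $s_0(t_0)=D+vt_0$. The right side of this equation is nonincreasing in $s_0$, and $\int_{t_0}^\infty|\Delta|\,dt\le2/\omega^2$ by \eqref{eq:Delta}. Hence
\[
s\le s_0+\frac1{\eta\omega}+\frac2{\omega^2}.
\]
We have $s_0(T)\le v/k$, and $s_0$ decays at rate $k$ after time $T$. Adding $\|\theta-z\|\le1/(\eta\omega)$ gives \eqref{eq:settle}.

\emph{Case 2.} We construct a function that decreases at unit rate until $z$ enters $\mathcal N$. Put $x=z-\theta_a$, $r_1=5D+r+t_0$ and $r_2=r_1+D$. For $z\ne\theta^*$, define
\begin{align*}
V_1&=\int_0^{J(z)-J(\theta^*)}\frac{ds}{\max\{s/r_2,\sqrt{2ms}\}},\\
V_2&=(\|x\|-r_1)_+,\\
V_3&=\ln\varphi(g)+2g^T\xi/\varphi(g).
\end{align*}
We first differentiate along $\dot z=F(z)$. Thus $a$, $\lambda$, $c$ and $S$ are evaluated at $G=g$ and $\Gamma=H_z^{-1}$.

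\emph{The cost.} By \eqref{eq:Sprop} and $g^Td\le0$, we have $g^TF\le-\lambda\|g\|_1/15$. So $\dot V_1\le0$ everywhere. Strong convexity gives $\|g\|_1^2\ge2m(J(z)-J(\theta^*))$. If $\|x\|\le r_1$, then $\|z-\theta^*\|\le r_2$, and convexity gives $J(z)-J(\theta^*)\le r_2\|g\|_1$. Hence
\begin{equation}\label{eq:V1}
\dot V_1\le-\lambda/15\qquad\text{if }\|x\|\le r_1.
\end{equation}

\emph{The distance to the anchor.} Let $\|x\|\ge r_1$, so that $\xi=x/\|x\|$. From $g^T(z-\theta^*)\ge0$ we get $g^Tx\ge-D\|g\|_1$. Thus $-\frac14\le c\le\frac54$, and $|1-2c|\le\frac32$. By \eqref{eq:S}, the directional derivative of $\|x\|$ along $S$ is at most $\frac16(\frac32-2)=-\frac1{12}$. Directional derivatives of a norm are sublinear, so
\begin{equation}\label{eq:V2}
\frac{d}{dt}\|x\|\le v(1-\lambda)-\frac{v\lambda}{12}\qquad\text{if }\|x\|\ge r_1.
\end{equation}

\emph{The gradient.} The partial gradient of $V_3$ with respect to $g$ is exactly $-6S/\varphi(g)$. Since
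\[
\dot g=-(1-\lambda)akg+\lambda vH_zS,
\]
the motion of $g$ contributes
\[
-(1-\lambda)ak-\frac{6\lambda v}{\varphi(g)}S^TH_zS
\]
to $\dot V_3$. The unknown Hessian therefore enters with a favorable sign. The same mechanism underlies the Lyapunov function for best-response dynamics in \cite{hofbauer}. If $\lambda<1$, then $\|d\|<2v$ and $a>\frac12$. The map $x\mapsto\xi$ is $(2/r)$-Lipschitz in the maximum norm, so the motion of $\xi$ contributes at most $5/r$. Hence
\begin{equation}\label{eq:V3}
\dot V_3\le-\tfrac k2(1-\lambda)+5/r.
\end{equation}

\emph{The combination.} Let
\[
V=30V_1+\frac{24}{v}V_2+\frac{52}{k}V_3.
\]
Recall that $kr=520$. By \eqref{eq:V1}--\eqref{eq:V3}, for $\|x\|<r_1$,
\[
\dot V\le-2\lambda-26(1-\lambda)+\tfrac12\le-\tfrac32,
\]
and for $\|x\|>r_1$,
\[
\dot V\le24(1-\lambda)-2\lambda-26(1-\lambda)+\tfrac12=-\tfrac32.
\]
On $\|x\|=r_1$ we have $\dot V_2=(\frac{d}{dt}\|x\|)_+$, so one of these two estimates applies.

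On $\{|g|\ge\gamma\}$, the local Lipschitz constants of $V_1$, $V_2$ and $V_3$ are at most $\sqrt\kappa$, $1$ and $CL/\gamma+5/r$. The first bound uses $|g|^2\le2L(J(z)-J(\theta^*))$. None of them depends on $D$ or $t_0$. We may therefore take $\nu=1/C$ in Lemma~\ref{lem:vel} so that the perturbation $\Delta$ adds at most $\frac12$ to $\dot V$. Then $\dot V\le-1$ along the actual solution, from $t_0$ until the first time $t_1\ge t_0$ at which $z\in\mathcal N$.

Suppose $t_1>t_0$. At $t_0$ we have $\|x\|\le t_0+1/(2k)\le r_1$. So $V_2=0$, $J(z)-J(\theta^*)\le nLr_2^2/2$ and $\|g\|_1\le nLr_2$. Splitting the integral at $s=2mr_2^2$ gives
\[
V_1(t_0)\le r_2\big(2+\ln(n\kappa)\big).
\]
At $t_1$ we have $\varphi(g)\ge\frac45\gamma\ge2m/(5k)$. Since $|c|\le\frac54$ and $kr_2\ge520$,
\begin{align*}
V_3(t_0)-V_3(t_1)&\le\ln(n\kappa)+\ln(5kr_2/2)+5\\
&\le\ln(n\kappa)+kr_2/26.
\end{align*}
As $V_1,V_2\ge0$, it follows that
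\[
t_1-t_0\le V(t_0)-V(t_1)\le31r_2\big(2+\ln(n\kappa)\big).
\]
Thus $t_1\le T$ in all cases. For $t\ge t_1$, equations \eqref{eq:g} and \eqref{eq:Delta} give
\[
|g(t)|\le\gamma e^{-k(t-t_1)}+C(1+M)/\omega.
\]
Together with $|z-\theta^*|\le|g|/m$ and $\|\theta-z\|\le1/(\eta\omega)$, this proves \eqref{eq:settle}.
\end{proof}

In case 1, the time needed to settle within any fixed tolerance can be made smaller than any number exceeding $D$. It suffices to take $\varepsilon$ small, then $k$ large, then $\omega$ large. The Hessian affects the bound only through $t_0$. Even a controller that knows $\theta^*$ needs time $D-\delta$ to come within $\delta$ of it.

\subsection{A Lower Bound for Nonquadratic Maps}
We now show that the logarithm in case 2 is necessary. A \emph{deterministic controller} assigns to each map $J$ a path $\theta_J$ that starts at a given point and satisfies \eqref{eq:rate}. We require only that $\theta_J=\theta_{\tilde J}$ on $[0,t]$ whenever $J=\tilde J$ on a neighborhood of $\theta_J([0,t])$. The controller may thus measure all derivatives of $J$ at its position, use unlimited memory, and know $m$, $L$, $M$ and $D$.

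\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $n\ge1$, $\kappa=L/m\ge2$ and $D>0$. There is a finite family of smooth maps, each with $\|\theta(0)-\theta^*\|=D$, that satisfy Assumption~\ref{as:J} with the constants $m$, $L$ and $M=M_0(n,m,L)/D$. For every deterministic controller, some map in the family has $\|\theta(t)-\theta^*\|>D/2$ for all
\[
t<c_0D\min\{n,\ln(n\kappa)\}.
\]
\end{theorem}

The proof reveals the faces of a cube one at a time, as in the classical lower bound for convex body chasing \cite{friedman,sellke}. It hides the later faces behind smooth gates, in the manner of the chain constructions of \cite{carmon}. The task here is to do this within one strongly convex map of prescribed condition number.

\begin{proof}
Translate so that $\theta(0)=0$. Replacing $J$ by $D^2J(\cdot/D)$ and rescaling time reduces the claim to $D=1$.

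\emph{Step 1: the maps.} Fix a smooth, compactly supported function $f_1$ with $f_1(x)=x$ on $[-2,2]$ and $|f_1''|\le\frac1{12}$. Fix a smooth function $f_2:\R\to[0,1]$ with $f_2=0$ on $(-\infty,\frac23]$ and $f_2=1$ on $[\frac56,\infty)$. Let $K\ge4$ be a universal integer, chosen below.

Take $N$ disjoint blocks of coordinates, with sizes $n_j$ and weights $\ell_j\in[\kappa^{-1/2},1]$, such that $E_j=\ell_jn_j$ satisfies $E_{j+1}=E_j/K$. Let $W$ be the diagonal matrix equal to $\ell_j$ on block $j$ and to $1$ elsewhere. Let $x_j$ be the mean of the entries of $\theta$ in block $j$. For $s\in\{-1,1\}^N$, put
\begin{equation}\label{eq:hard}
J_s(\theta)=\tfrac12\theta^TW\theta-\sum_{j=1}^NE_jf_1(s_jx_j)\prod_{i<j}f_2(s_ix_i).
\end{equation}

\emph{Step 2: their Hessians.} Take a direction $\vartheta\in\R^n$ with block means $\bar\vartheta_j$, and set
\[
a_j=\sqrt{E_j}\,|\bar\vartheta_j|,\qquad b_j=\sum_{i<j}K^{-(j-i)/2}a_i.
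\]
The Cauchy--Schwarz inequality gives $\sum a_j^2\le\vartheta^TW\vartheta$. Young's convolution inequality gives $\sum b_j^2\le(\sqrt K-1)^{-2}\sum a_j^2$.

The second derivative of the $j$th summand of \eqref{eq:hard} along $\vartheta$ is at most
\[
\tfrac1{12}a_j^2+C_1(2a_jb_j+b_j^2)
\]
in absolute value. The constant $C_1$ depends only on $f_1$ and $f_2$, because the undifferentiated factors $f_2$ lie in $[0,1]$. For a large universal $K$, the sum of these bounds is at most $\frac16\vartheta^TW\vartheta$. Hence
\[
\tfrac56W\preceq\nabla^2J_s\preceq\tfrac76W.
\]
Since $\frac75\sqrt\kappa\le\kappa$, the maps $\frac{6L}{7}J_s$ have Hessians between $mI$ and $LI$. Their third derivatives are bounded. These maps form our family. The gradient of $J_s$ vanishes at the point that equals $s_j$ on block $j$ and $0$ elsewhere. This point is therefore $\theta^*$, and $\|\theta^*\|=1$.

\emph{Step 3: the signs.} Let $T_0=0$, and let $T_j$ be the first time at which $s_ix_i\ge\frac12$ for all $i\le j$. For $j\ge1$ we have $\min_{i\le j}s_ix_i\le\frac12$ on $[0,T_j]$. So all summands of index greater than $j$ vanish near that part of the path. Consequently $T_j$ and the path up to $T_j$ do not depend on $s_{j+1},\dots,s_N$.

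Choose the signs in turn so that $s_{j+1}x_{j+1}(T_j)\le0$. If some $T_j$ is infinite, choose the remaining signs arbitrarily. Block means change at speed at most one, so $T_{j+1}\ge T_j+\frac12$. The inequality $\|\theta(t)-\theta^*\|\le\frac12$ implies $s_ix_i\ge\frac12$ for all $i$. It therefore requires $t\ge T_N\ge N/2$.

\emph{Step 4: the number of blocks.} One choice is $n_j=1$ and $\ell_j=K^{1-j}$. It allows
\[
N\ge\min\Big\{n,\frac{\ln\kappa}{2\ln K}\Big\}.
\]
Another is $\ell_j=1$ and $n_j=K^{N-j}$, with $N\ge1$ as large as the dimension permits. Then $K^{N+1}>n$, so $N\ge\ln n/(2\ln K)$. The better choice has $N\ge\min\{n,\ln(n\kappa)/(4\ln K)\}$. This proves the theorem with $c_0=1/(8\ln K)$.
\end{proof}

Let $2\le\kappa\le e^n$. Then $\ln(n\kappa)\le2n$, so the lower bound is at least $\frac12c_0D\ln(n\kappa)$. Conversely, take $\sigma=1$, $k\ge4/D$ and $\omega$ large. By Theorem~\ref{thm:time}, the error is at most $D/2$ after a universal multiple of $D\ln(n\kappa)$, and from then on it obeys \eqref{eq:settle}. In this range of $\kappa$ the scheme is thus optimal in the worst case, up to a universal factor. We make no optimality claim for $\kappa>e^n$.

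\section{Example}\label{sec:ex}
The comparison in this section is analytical. The example of \cite{karimi} has
\[
H=\begin{bmatrix}3&1\\1&4.5\end{bmatrix},\quad
\theta^*=\begin{bmatrix}2\\4\end{bmatrix},\quad
\theta(0)=\begin{bmatrix}2.5\\3\end{bmatrix}.
\]
With equal $\alpha_i$ and equal $\mu_i$, the modes of \eqref{eq:avg} decay at $1$ and $0.56$ times the nominal rate $\alpha_1\mu_1/2$. Now raise the off-diagonal entries to $3.6$. The Hessian remains positive definite, but $H^{-1}\mu$ is a positive multiple of $(3,-2)^T$. By the proof of Theorem~\ref{thm:old}, the model \eqref{eq:avg} is then unstable.

For the proposed scheme, take unit rate bounds, $\varepsilon=0.1$, $\sigma=0$ and any $\omega\ge2k/\eta$. For both Hessians, Theorem~\ref{thm:main} gives $\Gamma\to H^{-1}$ and convergence of both inputs to $\theta^*+w(\omega t)/\omega$ with error $O(e^{-kt})$. The minimum travel time is $D=1$, and \eqref{eq:settle} holds with $T=10/9+2t_0$.

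\section{Conclusion}\label{sec:con}
We have presented a Newton-based ES scheme with prescribed rate bounds that needs no condition on the Hessian coupling. On strongly convex maps with bounded and Lipschitz Hessian, and at sufficiently high frequency, it converges from every initial input to a periodic solution near the minimizer at an assigned rate.

For large gain and frequency, not knowing the map costs arbitrarily little time when the map is quadratic. On the whole class it costs a factor of order $\ln(n\kappa)$ in the worst case when $2\le\kappa\le e^n$, and the scheme attains this order.

The analysis assumes a static map and exact measurements. The estimator has $O(n^4)$ states, and for nonquadratic maps the frequency threshold depends on $m$, $L$ and $M$. Measurement noise, plant dynamics and smaller estimators remain to be studied.

\end{document}
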